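# The complexity of robust Nash equilibrium problems with Euclidean uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in mixed strategies in which the cost matrices range over Frobenius balls with radii $\rho$, and the opponents' strategies range over Euclidean balls with radii $\sigma$. Their robust Nash equilibria are known to be described by a semidefinite complementarity problem, but this does not tell us whether they can be computed efficiently. For two-person games with zero-sum nominal matrices, we settle this question for every fixed choice of the four rational radii. An $\varepsilon$-equilibrium can be found in time polynomial in the input length and $\log(1/\varepsilon)$ if $\sigma_1\sigma_2(\rho_1+\rho_2)=0$, and the problem is PPAD-complete otherwise. A fully polynomial-time approximation scheme (FPTAS) exists in both cases. For pairwise zero-sum games with a fixed number $N\ge3$ of players and common radii, an FPTAS exists if $\rho\sigma=0$. If $\rho\sigma>0$, none exists unless PPAD $\subseteq$ FP. Finally, for fixed $N$ and $\sigma=0$, we give an FPTAS without any zero-sum assumption, provided that the common radius $\rho$ is at least a fixed fraction of the Frobenius norms of the cost matrices.

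**Keywords.** non-cooperative games, robust Nash equilibrium, zero-sum games, PPAD, approximation schemes

## 1 Introduction

When the data of a game are uncertain and no distribution is available, each player may protect himself by minimizing his worst cost. The resulting *robust Nash equilibrium* is due to Aghassi and Bertsimas [2] and to Hayashi, Yamashita and Fukushima [9]. The latter authors distinguished uncertainty in a player's cost matrix from uncertainty in his opponent's strategy. When only one of the two is present and is measured by the Euclidean norm, the equilibria solve a second-order cone complementarity problem [9, 14]. Nishimura, Hayashi and Fukushima [15] asked whether a tractable reformulation survives when *both* are present, and obtained a semidefinite complementarity problem (SDCP).

These complementarity problems need not be monotone, so the question of efficient computation remains. A natural test is a game whose nominal matrices are zero-sum. Without uncertainty such a game is a linear program, even for pairwise zero-sum games with many players [5], whereas general bimatrix games are PPAD-complete and have no FPTAS unless PPAD $\subseteq$ FP [4]. Any difficulty in the zero-sum case is therefore caused by the uncertainty.

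The closest earlier work is that of McMahan, Artiglio and Xie [12]. They proved PPAD-hardness for robust zero-sum games by encoding an arbitrary bimatrix game in the uncertainty sets. They also gave a polynomial-time algorithm when the worst-case penalty splits into one term for each player. In the model of [15], however, each uncertainty set is determined by a single radius, and the penalty does not split once the matrix is uncertain.

In this paper, we show that the combination of the two uncertainties changes the complexity of the problem. For zero-sum games with common radii $\rho$ and $\sigma$, our results are as follows.

| | $\rho\sigma=0$ | any fixed rational $\rho,\sigma>0$ |
|---|---|---|
| $N=2$ | polynomial time | PPAD-complete, but has an FPTAS |
| fixed $N\ge3$ | FPTAS | no FPTAS unless PPAD $\subseteq$ FP |

For two players with individual radii, the dividing line is exactly $\sigma_1\sigma_2(\rho_1+\rho_2)=0$. In particular, one player may face both uncertainties at no loss of tractability, provided that the other observes strategies exactly. We also show that uncertainty can make a game easier. If strategies are observed exactly and $\rho$ is at least a fixed fraction of the Frobenius norms of the cost matrices, then arbitrary bimatrix games admit an FPTAS.

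We borrow several ideas from the study of games of low rank, although our games satisfy no rank condition. These are the search over one parameter [1], the grid search over several parameters [10], and the low-rank approximation of the sum of the cost matrices [3]. Mehta [13] showed that an FPTAS and PPAD-hardness coexist for games of constant rank, and our two-person reduction starts from her fixed point problem. The evaluation of a circuit by an objective with rapidly decreasing weights follows [7, 13], and the use of an imitating player follows [11].

Section 2 defines the problem and gives a formula for the worst cost. Section 3 contains the algorithms, and Section 4 the hardness results. Section 5 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

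## 2 Preliminaries

### 2.1 The robust Nash equilibrium problem

The number $N$ of players is fixed. Player $i$ has $m_i\ge3$ pure strategies and chooses $x^i$ in the unit simplex $S_i\subset\mathbb R^{m_i}$. Put $S:=\prod_iS_i$. As in [15], his worst cost is

$$f_i(x):=\tfrac12(x^i)^\top Q_ix^i+\sum_{j\ne i}\varphi_{ij}(x^i,x^j),$$

$$\varphi_{ij}(x,y):=\max\{x^\top(A_{ij}+E)(y+\delta)\mid \|E\|_F\le\rho_{ij},\ \|\delta\|\le\sigma_{ij},\ \mathbf 1^\top\delta=0\}. \tag{2.1}$$

Here $Q_i\succeq0$ stands for the matrix $A_{ii}+\rho_{ii}I$ of [15]. We call the game *zero-sum* if $Q_i=0$ and $A_{ji}=-A_{ij}^\top$ for all $i\ne j$. This is a condition on the nominal data only. For $N=2$ we abbreviate $\rho_1:=\rho_{12}$ and $\rho_2:=\rho_{21}$, and similarly for $\sigma$.

**Definition 2.1.** Let $0<\varepsilon\le1$. A profile $x\in S$ is an *$\varepsilon$-equilibrium* if $f_i(x)\le f_i(u,x^{-i})+\varepsilon$ for all $i$ and all $u\in S_i$.

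The computational problem is to find an $\varepsilon$-equilibrium, given rational data and $\varepsilon$ of total bit length $L$. Let $M\ge2$ bound the $m_i$ and the absolute values of all data. *Polynomial time* means time polynomial in $L$. An *FPTAS* is an algorithm whose running time is polynomial in $L$ and $M/\varepsilon$.

By (2.1), $f_i$ is convex in $x^i$. It is also Lipschitz continuous in the strategies, the matrices and the radii, with constants polynomial in $M$. In particular, an exact equilibrium exists.

### 2.2 A formula for the worst cost

We drop the subscripts $ij$ and put $z:=A^\top x$ and $R(y):=(\|y\|^2+\sigma^2)^{1/2}$. Maximizing over $E$ in (2.1) gives

$$\varphi(x,y)=\max\{z^\top(y+\delta)+\rho\|x\|\,\|y+\delta\|\mid \|\delta\|\le\sigma,\ \mathbf 1^\top\delta=0\}. \tag{2.2}$$

The next lemma is an instance of the hidden convexity familiar from trust region problems.

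**Lemma 2.2.** *We have*

$$\varphi(x,y)=z^\top y+\inf_{\tau>0}\Big\{\sigma\|\Pi(z+\tau y)\|+\frac\tau2R(y)^2+\frac{\rho^2\|x\|^2}{2\tau}\Big\}. \tag{2.3}$$

*Proof.* The function $g(\delta):=z^\top(y+\delta)+\rho\|x\|(R(y)^2+2y^\top\delta)^{1/2}$ majorizes the objective of (2.2) on the feasible ball, and equals it when $\|\delta\|=\sigma$. Since $y$ has at least three components, some $d\neq0$ satisfies $\mathbf 1^\top d=y^\top d=0$ and $z^\top d\ge0$. Moving along $d$ shows that $g$ has a maximizer with $\|\delta\|=\sigma$. Hence $\varphi=\max g$. Moreover,

$$g(\delta)=\inf_{\tau>0}\Big\{z^\top y+(z+\tau y)^\top\delta+\frac\tau2R(y)^2+\frac{\rho^2\|x\|^2}{2\tau}\Big\}.$$

The expression in braces is affine in $\delta$ and convex in $\tau$, so the minimax theorem yields (2.3). □

The infimum may be restricted to $\tau\le\mathrm{poly}(M)$, and the further restriction $\tau\ge\eta$ raises it by at most $\eta\,\mathrm{poly}(M)$. Thus $\varphi$ can be evaluated to any accuracy in polynomial time.

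We use the ellipsoid method in the following form [8, Chapter 4]. Let a convex body have a polynomial-time membership test, a known inner ball of radius $2^{-\mathrm{poly}(L)}$, and outer radius $2^{\mathrm{poly}(L)}$. Let a convex function on it be Hölder continuous with constant $2^{\mathrm{poly}(L)}$ and a fixed exponent, and be computable to any accuracy in polynomial time. Then it can be minimized to within $\eta$ in time polynomial in $L$ and $\log(1/\eta)$.

**Proposition 2.3.** *The problem of finding an $\varepsilon$-equilibrium belongs to PPAD.*

*Proof.* Consider the map of $S$ into itself with components

$$\operatorname{argmin}_{u\in S_i}\{f_i(u,x^{-i})+\|u-x^i\|^2\}.$$

By strong convexity, it can be approximated in polynomial time and is Hölder continuous with exponent $1/2$ and constant $\mathrm{poly}(M)$. A point that it moves by at most $\eta$ is an $\eta\,\mathrm{poly}(M)$-equilibrium. Finding almost fixed points of polynomially computable and polynomially continuous maps is in PPAD [6]. It suffices to apply this result to an interpolant of approximate values of our map on a fine triangulation. □

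## 3 Algorithms for robust Nash equilibrium problems

### 3.1 Polynomial-time solvable cases

**Theorem 3.1.** *For two-person zero-sum games with $\sigma_1\sigma_2(\rho_1+\rho_2)=0$, an $\varepsilon$-equilibrium can be computed in polynomial time.*

*Proof.* Write $x=x^1$, $y=x^2$, $A=A_{12}$, $z=A^\top x$ and $n=m_2$.

An approximate saddle point of a convex-concave function $\Phi$ can be computed by minimizing $\max_y\Phi$ and maximizing $\min_x\Phi$ with the ellipsoid method. This settles the case $\rho_1=\rho_2=0$, in which the players minimize and maximize, respectively,

$$x^\top Ay+\sigma_1\|\Pi A^\top x\|-\sigma_2\|\Pi Ay\|.$$

By symmetry, it remains to treat $\sigma_2=0$. After a small increase of the radii and a halving of $\varepsilon$, we may assume $\rho_1,\rho_2\ge\varepsilon/\mathrm{poly}(M)$. Let $\eta$ be a working accuracy. In this proof, $o(1)$ denotes a quantity bounded in absolute value by $2^{\mathrm{poly}(L)}\eta^c$, where $c>0$ is an absolute constant.

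*Step 1: a family of saddle point problems.* For $r\in[0,1]$, let $Y_r:=\{y\in S_2\mid\|\Pi y\|\le r\}$. On $S_1\times Y_r$ define

$$\Phi_r(x,y):=z^\top y+\inf_{\tau>0}\Big\{\sigma_1\sqrt{\|\Pi z\|^2+2\tau y^\top\Pi z+\tau^2r^2}+\frac\tau2\Big(r^2+\frac1n+\sigma_1^2\Big)+\frac{\rho_1^2\|x\|^2}{2\tau}\Big\}.$$

The radicand is affine in $y$, and it equals $\|\Pi(z+\tau y)\|^2+\tau^2(r^2-\|\Pi y\|^2)$. Hence the expression in braces is concave in $y$ and jointly convex in $(x,\tau)$. We obtain the following properties.

(a) $\Phi_r$ is convex in $x$ and concave in $y$.

(b) If $z^\top y'\ge z^\top y$, then $\Phi_r(x,y')-\Phi_r(x,y)\ge z^\top(y'-y)$. Indeed, $(y'-y)^\top\Pi z=(y'-y)^\top z$.

(c) If $\|\Pi y\|=r$, then $\Phi_r(\cdot,y)=f_1(\cdot,y)$, by Lemma 2.2.

The minimizing $\tau$ lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. Therefore $\Phi_r(x,y)$ is Hölder continuous in $(r,x,y)$, with exponent $1/2$ and constant $2^{\mathrm{poly}(L)}$. Define

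$$\mathrm{gap}_r(x,y):=\max_{y'\in Y_r}\Phi_r(x,y')-\min_{x'\in S_1}\Phi_r(x',y).$$

This function is convex in $(x,y)$. It is also Hölder continuous in $r$, because shrinking toward the barycenter moves a point of $Y_{r'}$ into $Y_r$ by a step of length at most $|r'-r|$.

*Step 2: a test function.* We have $f_2(x,y)=-z^\top y+\rho_2\|x\|\|y\|$. For $y\in S_2$ and $d\perp\mathbf 1$, the inequality $(y^\top d)^2\le(\|y\|^2-1/n)\|d\|^2$ shows that the second derivative of $\|y\|$ along $d$ is at least $\|d\|^2/n$. Thus $f_2(x,\cdot)$ is strongly convex on $S_2$, with modulus $\rho_2/(n\sqrt{m_1})$. Its minimizer $y^*(x)$ is therefore Hölder continuous and can be approximated in polynomial time. Put

$$\chi(r,x):=\|\Pi y^*(x)\|-r.$$

Then $\chi(0,x)\ge0\ge\chi(1,x)$ for every $x$.

*Step 3: two bisections.* Bisect on $r$. At each value visited, compute a pair $(x_r,y_r)$ with $\mathrm{gap}_r\le\eta$, and evaluate $\chi(r,x_r)$ to within $\eta$. We end with $r_-<r_+\le r_-+\eta$ such that

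$$\chi(r_-,x_{r_-})\ge-\eta,\qquad \chi(r_+,x_{r_+})\le\eta.$$

Set $r:=r_+$. Both pairs lie in $S_1\times Y_r$ and have $\mathrm{gap}_r=o(1)$. By convexity, the same holds on the segment joining them. A second bisection along this segment gives a pair $(x,y)$ with

$$\mathrm{gap}_r(x,y)=o(1),\qquad\chi(r,x)=o(1).$$

*Step 4: verification.* Since $\chi(r,x)=o(1)$, the point $y^*(x)$ is within $o(1)$ of $Y_r$, and $\|y\|\le\|y^*(x)\|+o(1)$. By (b), $y$ maximizes $z^\top y$ over $Y_r$ up to $o(1)$, so $z^\top y\ge z^\top y^*(x)-o(1)$. It follows that

$$f_2(x,y)\le f_2(x,y^*(x))+o(1).$$

Strong convexity gives $\|y-y^*(x)\|=o(1)$, and hence $\|\Pi y\|=r+o(1)$. By (c) and continuity in $r$, the functions $\Phi_r(\cdot,y)$ and $f_1(\cdot,y)$ differ uniformly by $o(1)$. Thus $x$ is also a best response up to $o(1)$. A suitable $\eta=2^{-\mathrm{poly}(L)}$ completes the proof. □

### 3.2 Approximation schemes

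Both of our schemes rest on the fact that the game becomes strongly monotone once a few scalars are frozen.

**Lemma 3.2.** *Let $\Theta\subset\mathbb R^p$ be a box, and let $\kappa\ge2$ bound $p$ and the side lengths. Let $T(x;\theta)$ be polynomial-time computable and $\kappa$-Lipschitz on $S\times\Theta$, and strongly monotone in $x$ with modulus $1/\kappa$. Let $x(\theta)\in S$ be the solution of*

$$T(x;\theta)^\top(x'-x)\ge0\quad\text{for all }x'\in S.$$

*If some $x(\theta^*)$ is an $(\varepsilon/2)$-equilibrium, then an $\varepsilon$-equilibrium can be found in time $(\kappa M/\varepsilon)^{O(p+1)}\mathrm{poly}(L)$.*

*Proof.* Adding the inequalities for $\theta$ and $\theta'$ gives $\|x(\theta)-x(\theta')\|\le\kappa^2\|\theta-\theta'\|$. The projection method with step size $\kappa^{-3}$ approaches $x(\theta)$ with contraction factor $(1-\kappa^{-4})^{1/2}$. Run it at every point of a grid in $\Theta$ of mesh $\varepsilon/\mathrm{poly}(\kappa M)$. One of the outputs is a $(3\varepsilon/4)$-equilibrium. Computing the best response values to within $\varepsilon/8$, we can select an output that is an $\varepsilon$-equilibrium. □

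**Theorem 3.3.** *Suppose that $A_{ji}=-A_{ij}^\top$ for all $i\ne j$, with arbitrary $Q_i\succeq0$. If $N=2$, or if $\rho_{ij}\sigma_{ij}=0$ for all $i\neq j$, then the problem has an FPTAS.*

*Proof.* For each ordered pair $(i,j)$, introduce parameters $(\tau_{ij},s_{ij})\in[\eta,1/\eta]^2$. Omitting subscripts on the right, put

$$\psi_{ij}(x,y):=z^\top y+\sigma\Big(\frac{\|\Pi(z+\tau y)\|^2}{2s}+\frac s2\Big)+\frac\tau2R(y)^2+\frac{\rho^2\|x\|^2}{2\tau}.$$

If $\rho_{ij}=0$, we instead fix $\tau_{ij}=0$ and omit the last term. Let $\theta$ collect all the parameters, and define

$$\psi_i(x;\theta):=\tfrac12(x^i)^\top Q_ix^i+\frac\varepsilon4\|x^i\|^2+\sum_{j\ne i}\psi_{ij}(x^i,x^j),\qquad g_i(x):=\min_\theta\psi_i(x;\theta).$$

By Lemma 2.2 and the remark following it, $f_i\le g_i\le f_i+\varepsilon/2$ for a suitable $\eta=\varepsilon/\mathrm{poly}(M)$. Since $\psi_i$ is jointly convex in $(x^i,\theta)$, the continuous function $g_i$ is convex in $x^i$. The game with costs $g_i$ thus has an equilibrium $x^*$, which is an $(\varepsilon/2)$-equilibrium of the original game.

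Different players use different parameters, so a single $\theta^*$ attains all the minima at $x^*$. Then $x^*$ is also an equilibrium for the costs $\psi_i(\cdot;\theta^*)$, because they majorize the $g_i$ with equality at $x^*$.

On $S$ we have $\Pi x^j=x^j-\mathbf 1/m_j$, and therefore

$$\nabla_{x^i}\psi_i(x;\theta)=H_i(\theta)x^i+\sum_{j\ne i}\gamma_{ij}A_{ij}x^j+c_i(\theta),\qquad\gamma_{ij}:=1+\frac{\sigma_{ij}\tau_{ij}}{s_{ij}},$$

where $H_i(\theta)\succeq(\varepsilon/2)I$. Under either hypothesis, $\gamma_{ij}$ is a number $\gamma_i$ independent of $j$. Indeed, if $N=2$ there is only one $j$, and under the second hypothesis $\gamma_{ij}=1$.

Let $T:=(\gamma_i^{-1}\nabla_{x^i}\psi_i)_i$. Its off-diagonal part is skew-symmetric. Hence Lemma 3.2 applies with $p\le2N(N-1)$ and $\kappa=\mathrm{poly}(M/\varepsilon)$. □

The next result needs no zero-sum assumption.

**Theorem 3.4.** *Suppose that all $\sigma_{ij}$ vanish. Let $k_{ij}$ be the number of singular values of $A_{ij}+A_{ji}^\top$ that exceed $2\sqrt{\rho_{ij}\rho_{ji}}$, and let $k:=\sum_{i<j}k_{ij}$. Then an $\varepsilon$-equilibrium can be found in time $(M/\varepsilon)^{O(k+1)}\mathrm{poly}(L)$.*

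*In particular, for every fixed $\omega>0$, there is an FPTAS for the games with $\sigma_{ij}=0$ and a common radius $\rho_{ij}=\rho\ge\omega\max_{i\neq j}\|A_{ij}\|_F$.*

*Proof.* For $i<j$, an approximate singular value decomposition gives

$$A_{ij}+A_{ji}^\top=U_{ij}V_{ij}^\top+E_{ij},\qquad\|E_{ij}\|\le2\sqrt{\rho_{ij}\rho_{ji}}+\frac\varepsilon{4N},$$

where $U_{ij}$ and $V_{ij}$ have at most $k_{ij}$ columns and polynomially bounded norms. Let $x^*$ be an equilibrium for the costs $f_i+(\varepsilon/4)\|x^i\|^2$. The gradients of these costs are

$$\Big(Q_i+\frac\varepsilon2I\Big)x^i+\sum_{j\ne i}\Big(A_{ij}x^j+\rho_{ij}\frac{r_j}{r_i}x^i\Big),\qquad r_i=\|x^i\|\in[1/m_i,1].$$

For $i<j$, write $A_{ij}x^j=(E_{ij}-A_{ji}^\top)x^j+U_{ij}u_{ij}$, where $u_{ij}=V_{ij}^\top x^j$. Now regard the $r_i$ and $u_{ij}$ as free parameters $\theta$. This defines a map $T(x;\theta)$ that is affine in $x$, and $x^*=x(\theta^*)$ for some $\theta^*$. Since

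$$\rho_{ij}\frac{r_j}{r_i}\|d^i\|^2+\rho_{ji}\frac{r_i}{r_j}\|d^j\|^2\ge2\sqrt{\rho_{ij}\rho_{ji}}\,\|d^i\|\|d^j\|$$

for all vectors $d^i,d^j$, the map $T$ is strongly monotone with modulus $\varepsilon/4$. Lemma 3.2 applies with $p\le N+k$.

For the last assertion, note that $4\rho^2k_{ij}\le\|A_{ij}+A_{ji}^\top\|_F^2\le4\rho^2/\omega^2$. Hence $k_{ij}\le\omega^{-2}$, the case $\rho=0$ being trivial. □

## 4 Hardness of robust Nash equilibrium problems

In this section the radii are arbitrary fixed rationals, so a reduction can choose only the nominal matrices. We allow real data that can be approximated to any accuracy in polynomial time. By the Lipschitz property in Section 2.1, they can be rounded at the end while keeping the game zero-sum.

### 4.1 Two effects of uncertainty

We first show that pure strategies which an opponent never uses can give a player any convex quadratic cost.

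Consider a zero-sum game in which the pure strategies of each player are divided into *active* and *idle* ones. Let $S_i^\circ$ be the face of $S_i$ spanned by the active strategies. Let $\mathcal T$ be a set of ordered pairs of players.

**Assumption A.**

(a) *If $(i,j)\in\mathcal T$, then $\sigma_{ij}>0$, and player $j$ has more idle strategies than player $i$ has active ones. A player who is not the second member of a pair in $\mathcal T$ has no idle strategies.*

(b) *For each first member $i$ of a pair in $\mathcal T$, we are given a convex quadratic function $h_i$ and an affine subspace $\mathcal A_i$. The set $X_i:=S_i^\circ\cap\mathcal A_i$ is nonempty, and $\operatorname{dist}(x,X_i)\le\kappa\operatorname{dist}(x,\mathcal A_i)$ on $S_i^\circ$. For the other players, $h_i:=0$ and $X_i:=S_i^\circ$.*

(c) *The number $\kappa$ also bounds the dimensions, the matrix entries and the coefficients of the $h_i$.*

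Let $d_j$ be the indicator vector of the idle strategies of player $j$. For $(i,j)\in\mathcal T$, put

$$\beta_{ij}:=\sigma_{ij}^2+\frac{2\sigma_{ij}\mathbf 1^\top d_j}{m_j\|\Pi d_j\|}.$$

The *reduced game* has strategy sets $X_i$ and costs

$$g_i(x):=h_i(x^i)+\sum_{j\ne i:\,(i,j)\notin\mathcal T}\varphi_{ij}(x^i,x^j)+\sum_{j:\,(i,j)\in\mathcal T}\Big((x^i)^\top A_{ij}x^j+\rho_{ij}\|x^i\|\sqrt{\|x^j\|^2+\beta_{ij}}\Big).$$

**Lemma 4.1.** *Suppose that Assumption A holds, and let $0<\varepsilon\le1$. Then one can construct a zero-sum game with the same radii, and a number $\varepsilon'>0$, such that every $\varepsilon'$-equilibrium of this game yields an $\varepsilon$-equilibrium of the reduced game. The new entries and $1/\varepsilon'$ are bounded by $\mathrm{poly}(\kappa/\varepsilon)$. The construction and the recovery take time polynomial in the input length and $\log(\kappa/\varepsilon)$.*

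*Proof.* Here $O(\cdot)$ hides polynomials in $\kappa$.

First add the penalty $K_0\operatorname{dist}(x^i,\mathcal A_i)^2$ to $h_i$, and let player $i$ use all of $S_i^\circ$. At an $(\varepsilon/2)$-equilibrium of the resulting game, each penalty is $O(1)$, since a deviation into $X_i$ removes it. The profile is then within $O(K_0^{-1/2})$ of $\prod_iX_i$. For a suitable $K_0=\mathrm{poly}(\kappa/\varepsilon)$, its projection onto this set is an $\varepsilon$-equilibrium of the reduced game. After enlarging $\kappa$, we may therefore assume $X_i=S_i^\circ$.

Assign each nonzero $h_i$ to one pair $(i,j)\in\mathcal T$, and assign the zero function to the remaining pairs. Fix a pair $(i,j)\in\mathcal T$ with assigned function $h$, and omit subscripts. Put $d:=d_j$, $\nu:=\|\Pi d\|$ and $u:=-\Pi d/\nu$. By Assumption A(a), there are a vector $a$ and a matrix $B$ such that

$$h(x)=\sigma\Big(\frac{\|B^\top x\|^2}{2\nu}+u^\top A^\top x-\nu\,a^\top x\Big)\quad\text{on }S_i^\circ,$$

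where every row of $B$ is supported on the idle strategies of player $j$ and sums to zero. For a large $K$, put

$$\Delta_{ij}:=-K\mathbf 1d^\top+\sqrt K\,B+ad^\top.$$

Let $\Delta_{ij}:=0$ for $(i,j)\notin\mathcal T$. The new game has matrices $A'_{ij}:=A_{ij}+\Delta_{ij}-\Delta_{ji}^\top$, and is zero-sum.

We show that idle strategies are hardly used. If $(j,i)\in\mathcal T$, the term $Kd_i\mathbf 1^\top$ of $A'_{ij}$ adds exactly $Kd_i^\top x^i$ to the cost of player $i$ in every scenario. The terms $-K\mathbf 1d_j^\top$ contribute an amount independent of $x^i$ in every scenario, and all other terms are $O(\sqrt K)$. Hence, for large $K$, moving idle mass $p$ to an active strategy saves at least $Kp/2$. At an $\varepsilon'$-equilibrium, the idle masses are thus at most $2\varepsilon'/K$. All costs are $O(K)$-Lipschitz, so moving these masses gives an $O(\varepsilon')$-equilibrium that lies in $\prod_iS_i^\circ$.

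It remains to compute the new costs for $x\in S_i^\circ$ and $y\in S_j^\circ$. We have $\Delta_{ji}x=0$, so $\varphi_{ij}$ is unchanged if $(i,j)\notin\mathcal T$. For $(i,j)\in\mathcal T$, the vector $z':=(A'_{ij})^\top x$ satisfies $z'^\top y=x^\top Ay$ and

$$\Pi z'=(K-a^\top x)\nu u+\sqrt K\,B^\top x+\Pi A^\top x.$$

Since $B^\top x\perp u$, it follows that

$$\sigma\|\Pi z'\|=\sigma\nu K+h(x)+O(K^{-1/2}),\qquad\delta_0:=\sigma\frac{\Pi z'}{\|\Pi z'\|}=\sigma u+O(K^{-1/2}).$$

Let $\delta$ be a maximizer in (2.2) for $z'$. Comparing it with $\delta_0$ gives $z'^\top(\delta_0-\delta)=O(1)$. Hence $\|\delta-\delta_0\|^2\le2(\sigma^2-\delta^\top\delta_0)=O(1/K)$. The new worst cost for this pair is therefore

$$x^\top Ay+\sigma\nu K+h(x)+\rho\|x\|\,\|y+\sigma u\|+O(K^{-1/2}).$$

Finally, $\|y+\sigma u\|^2=\|y\|^2+\beta_{ij}$. On $\prod_iS_i^\circ$, the new costs thus equal the $g_i$ up to constants and errors $O(K^{-1/2})$. It suffices to take $K$ and $1/\varepsilon'$ to be large polynomials in $\kappa/\varepsilon$. □

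The second effect needs both uncertainties. Near a point where the norm in (2.3) vanishes, a player reacts to very small changes in his opponent's strategy.

**Lemma 4.2.** *Let $\rho,\sigma>0$ and $\tau_0:=\rho/\sqrt{1+\sigma^2}$. Let $e$ be a coordinate vector, and let $P$ be the orthogonal projection onto $\{\mathbf 1,e\}^\perp$. Suppose that the mixed strategies $x$ and $y$ satisfy $y=e+tv$ and $A^\top x=-\tau_0e+t\zeta$, where $t>0$. Define $\mathcal E$ by*

$$\varphi(x,y)=\rho R(y)-\tau_0e^\top y+t\big(\zeta^\top e+\sigma\|P(\zeta+\tau_0v)\|\big)+\mathcal E.$$

*Then, for a constant $c$ depending only on $\rho$ and $\sigma$,*

$$\mathcal E\ge-c(1-\|x\|)-ct^2\|v\|(\|v\|+\|\zeta\|).$$

*If moreover $t(\|v\|+\|\zeta\|)\le1/c$, then $\mathcal E\le ct^2(\|v\|+\|\zeta\|)^2$.*

*Proof.* By (2.2), replacing $\rho\|x\|$ with $\rho$ increases $\varphi$ by an amount between $0$ and $\rho(1+\sigma)(1-\|x\|)$. We make this replacement. Write $R=R(y)$, and note that $z^\top y=-\tau_0e^\top y+t\zeta^\top e+t^2\zeta^\top v$.

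For the lower bound, choose $\delta$ in the range of $P$ with $\|\delta\|=\sigma$ and $(\zeta+\tau_0v)^\top\delta=\sigma\|P(\zeta+\tau_0v)\|$. Then $z^\top\delta=t\zeta^\top\delta$, and

$$\rho(\|y+\delta\|-R)=\frac{2\rho t\,v^\top\delta}{\|y+\delta\|+R}=t\tau_0v^\top\delta+O(t^2\|v\|^2),$$

because the denominator is at least $\sigma$ and is within $2t\|v\|$ of $2\sqrt{1+\sigma^2}$. Substituting this $\delta$ in (2.2) proves the bound.

For the upper bound, write $\Pi(\zeta+\tau_0v)=P(\zeta+\tau_0v)+\lambda\Pi e$, where $\lambda=O(\|v\|+\|\zeta\|)$. In (2.3) take $\tau:=\tau_0-t\lambda$, which is at least $\tau_0/2$ if $c$ is large. Then

$$\Pi(z+\tau y)=tP(\zeta+\tau_0v)-t^2\lambda\Pi v,\qquad\frac{\tau R^2}2+\frac{\rho^2}{2\tau}=\rho R+\frac{(\tau R-\rho)^2}{2\tau}.$$

Since $\tau R-\rho=O(t(|\lambda|+\|v\|))$, the bound follows. □

### 4.2 Two-person games

**Theorem 4.3.** *Fix rational radii with $\sigma_1\sigma_2(\rho_1+\rho_2)>0$. Then finding an $\varepsilon$-equilibrium of a two-person zero-sum game, with the matrix and $\varepsilon$ given in binary, is PPAD-complete.*

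*Proof.* By Proposition 2.3, only hardness has to be shown. By symmetry we may assume $\rho_1>0$. Let $\tau_0:=\rho_1/\sqrt{1+\sigma_1^2}$.

Mehta [13] proved that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, addition, maximum, and multiplication by rationals. It suffices to find $q$ with

$$\|F(q)-q\|\le\varepsilon_0$$

for a suitable $\varepsilon_0=2^{-\mathrm{poly}}$, where poly denotes a polynomial in the circuit size; see [6]. Indeed, minimizing $\|F(q')-q'\|_\infty$ over the linear piece containing $q$ is a linear program, whose value is either zero or larger than $\varepsilon_0$.

In our game, player 1 will evaluate the circuit and player 2 will copy its output to its input.

*Step 1: the circuit as a least squares problem.* Using $\max(a,b)=a+\max(0,b-a)$, write the circuit as

$$\xi_i=\max(0,\ell_i)\quad(i=1,\dots,n),\qquad F(q)=(\xi_{n-1},\xi_n).$$

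Here $\ell_1=q_1$ and $\ell_2=q_2$, while $\ell_i$ is an affine function of $\xi_1,\dots,\xi_{i-1}$ for $i\ge3$. Put $w_1=w_2=1$ and $w_i=\eta^{i-2}$ for $i\ge3$, where $0<\eta<1$. Define

$$H(\xi,q):=\sum_{i=1}^nw_i^2(\xi_i-\ell_i)^2.$$

This function is strongly convex in $\xi$, since the map $\xi\mapsto(\xi_i-\ell_i)_i$ is triangular with unit diagonal. Let $\xi^*=\xi^*(q)$ be its minimizer over $\xi\ge0$. The optimality conditions read

$$\xi_i^*=\max\Big(0,\ \ell_i+\sum_{j>i,\ j\ge3}\frac{w_j^2}{w_i^2}\frac{\partial\ell_j}{\partial\xi_i}(\xi_j^*-\ell_j)\Big).$$

By induction on $i$, the vector $\xi^*$ differs from the vector of true gate values by at most $2^{\mathrm{poly}}\eta^2(1+\|\xi^*\|)$, where the factor $2^{\mathrm{poly}}$ does not depend on $\eta$. We can therefore fix $\eta=2^{-\mathrm{poly}}$ so that, for all $q\in[0,1]^2$,

$$\|\xi^*\|\le2^{\mathrm{poly}},\qquad\|(\xi^*_{n-1},\xi^*_n)-F(q)\|\le\varepsilon_0/4. \tag{4.1}$$

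We shall next choose a large $\Lambda$, and after that a small $t$. Below, $C$ denotes positive numbers at most $2^{\mathrm{poly}}$ that are independent of $\Lambda$ and $t$, and $C_\Lambda$ denotes numbers of the form $C\Lambda^{O(1)}$. In particular, $H$ has modulus of convexity at least $1/C$.

*Step 2: the game.* Player 2 has two pure strategies $*$ and $**$, together with $n+1$ pairs of pure strategies numbered $0,\dots,n$. All of them are active. Let $e$ be the coordinate vector of $*$. Let $b_i$ have entries $(1,-1)/\sqrt2$ on pair $i$ and zeros elsewhere. The $b_i$ are orthonormal, and orthogonal to $\mathbf 1$ and $e$.

Let $v(q)$ have the following entries, and zeros elsewhere:

- $(q_1,1-q_1)/\sqrt2$ on pair 1;
- $(q_2,1-q_2)/\sqrt2$ on each of the pairs 0 and 2;
- $1-q_1$ on $**$, and $q_1-1-3/\sqrt2$ on $*$.

Then $\mathbf 1^\top v=0$, $b_1^\top v=q_1-\frac12$ and $b_0^\top v=b_2^\top v=q_2-\frac12$. Put

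$$X_2:=\{e+tv(q)\mid q\in[0,1]^2\}.$$

For small $t$, this is the intersection of $S_2$ with a plane. If a point of $S_2$ has distance $s$ from the plane, then its projection has entries at least $-s$, and so lies within $O(s)$ of $X_2$. This gives the error bound in Assumption A(b).

Player 1 has $n+1$ active and $m_2+1$ idle strategies. Write his active mixed strategies as

$$x=(1-t^2\mathbf 1^\top\xi,\ t^2\xi),\qquad\xi\ge0,\quad\mathbf 1^\top\xi\le t^{-2}.$$

Note that $1-\|x\|\le t^2\mathbf 1^\top\xi$. Let the idle rows of $A=A_{12}$ be zero. Define the active rows by $A^\top x=-\tau_0e+t\zeta(\xi)$, where $\zeta$ is the affine map

$$\zeta(\xi):=\Lambda\xi_{n-1}(e-\mathbf 1)+(\Lambda^2+\Lambda\xi_n)(b_0-\sigma_1\mathbf 1)+\tau_0\sum_{i=1}^2\big(\tfrac12-\xi_i\big)b_i+\tau_0\sum_{i=3}^nw_i(\xi_i-\ell_i)b_i.$$

Finally, let $\mathcal T:=\{(2,1)\}$ and

$$h_2(y):=-\big(\tau_0+\rho_2\sqrt{1+\beta_{21}}\big)e^\top y+t^2\Lambda^2q_2+\tfrac12t^2\Lambda\|q\|^2,$$

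where $q_i=\frac12+b_i^\top y/t$ for $i=1,2$. By Lemma 4.1, it is enough to show that every $t^2$-equilibrium $(\xi,q)$ of the reduced game satisfies $\|F(q)-q\|\le\varepsilon_0$.

*Step 3: player 1 evaluates the circuit.* Let $\bar v$ be the component of $Pv(q)$ orthogonal to all the $b_i$. Then $\|P(\zeta+\tau_0v)\|^2=D(\xi)^2+W(\xi)$, where

$$D(\xi):=\Lambda^2+\Lambda\xi_n+\tau_0\big(q_2-\tfrac12\big)>0,\qquad W(\xi):=\tau_0^2\big(H(\xi,q)+\|\bar v\|^2\big).$$

Also $\zeta^\top e=-\sigma_1(\Lambda^2+\Lambda\xi_n)$. By Lemma 4.2, the cost of player 1 equals, up to a function of $q$,

$$t\sigma_1G(\xi)+\mathcal E,\qquad G:=\sqrt{D^2+W}-D.$$

Here $\mathcal E\ge-C_\Lambda t^2(1+\|\xi\|)$ for every feasible $\xi$. For small $t$, the point $\xi^*$ is feasible and has $\mathcal E\le C_\Lambda t^2$. Comparing $\xi$ with $\xi^*$, we obtain

$$G(\xi)\le G(\xi^*)+C_\Lambda t(1+\|\xi\|). \tag{4.2}$$

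Since $W$ grows quadratically and $D$ at most linearly,

$$G(\xi)\ge\frac{W}{2D+\sqrt W}\ge\frac{\|\xi\|}{C_\Lambda}-C_\Lambda.$$

For sufficiently small $t$ of the form $1/C_\Lambda$, inequality (4.2) therefore gives first $\|\xi\|\le C_\Lambda$ and then

$$G(\xi)\le G(\xi^*)+\Lambda^{-3}\le\frac{W(\xi^*)}{2\Lambda^2}+C\Lambda^{-3}.$$

The last step uses $G\le W/(2D)$ and $W(\xi^*)\le C$. The identity $W=2DG+G^2$ now yields

$$W(\xi)\le W(\xi^*)+C(1+\|\xi\|)/\Lambda.$$

By strong convexity, $\|\xi-\xi^*\|^2\le C(1+\|\xi\|)/\Lambda$. Hence $\|\xi\|\le C$ and $\|\xi-\xi^*\|\le C\Lambda^{-1/2}$. With $p:=(\xi_{n-1},\xi_n)$, we conclude from (4.1) that

$$\|p-F(q)\|\le\varepsilon_0/4+C\Lambda^{-1/2}. \tag{4.3}$$

*Step 4: player 2 copies the output.* Keep $\xi$ fixed, and let player 2 use $y=e+tv(q')$. His nominal cost is

$$-x^\top Ay=\tau_0e^\top y-t\zeta^\top e-t^2\zeta^\top v(q').$$

Up to terms independent of $q'$, we have $\zeta^\top v(q')=\Lambda p^\top q'+\Lambda^2q_2'+O(C)$. Since $\|y\|=e^\top y+O(t^2)$ and $1-\|x\|\le Ct^2$, we also have

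$$\rho_2\|y\|\sqrt{\|x\|^2+\beta_{21}}=\rho_2\sqrt{1+\beta_{21}}\;e^\top y+O(Ct^2).$$

After adding $h_2$, his cost in the reduced game equals, up to terms independent of $q'$,

$$\tfrac12t^2\Lambda\|q'-p\|^2+O(Ct^2).$$

Comparing $q'=q$ with $q'=F(q)$ gives $\|q-p\|^2\le\|F(q)-p\|^2+C/\Lambda$. Together with (4.3), this implies

$$\|F(q)-q\|\le\varepsilon_0/2+C\Lambda^{-1/2},$$

which is at most $\varepsilon_0$ for a suitable $\Lambda=2^{\mathrm{poly}}$. All parameters have polynomial bit length, so the reduction runs in polynomial time. □

Theorems 3.1 and 4.3 together classify all choices of the four radii. The reduction uses an exponentially large ratio $M/\varepsilon$. By Theorem 3.3, a polynomially bounded ratio cannot suffice unless PPAD $\subseteq$ FP.

### 4.3 Games with three or more players

With three players, the factors $\gamma_{ij}$ in the proof of Theorem 3.3 can no longer be removed by rescaling each player's cost. We now show that the conclusion of that theorem fails as well.

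**Theorem 4.4.** *Fix $N\ge3$ and rational radii such that all $\sigma_{ij}$ and at least one $\rho_{ij}$ are positive. Then finding an $\varepsilon$-equilibrium of a zero-sum game is PPAD-complete, even if $M/\varepsilon$ is bounded by a polynomial in the number of pure strategies. Hence there is no FPTAS unless* PPAD $\subseteq$ FP.

*Proof.* Assume $\rho_{12}>0$, and let $\tau_0:=\rho_{12}/\sqrt{1+\sigma_{12}^2}$.

Rubinstein [16] proved that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three with bounded payoffs and two actions per player. Take such a game with $n$ players. Let $q_k$ be the probability of the first action of player $k$, and let the affine function $\pi_k(q)$ be its payoff advantage over the second action.

Write $[\,\cdot\,]$ for the projection onto $[0,1]^n$, and suppose that $\|q-[q+\pi(q)]\|\le\eta$. If $\pi_k\ge0$, then $\min(\pi_k,1-q_k)\le\eta$, so the regret $\pi_k(1-q_k)$ of player $k$ is $O(\eta)$. The case $\pi_k<0$ is symmetric. It therefore suffices to find such a $q$ for a small constant $\eta$.

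Give each of our $N$ players an active strategy $*$ with coordinate vector $e$, then $n$ pairs of active strategies, and $2n+2$ idle strategies. Let $v(q)$ have entries $(q_k,1-q_k)/\sqrt2$ on pair $k$, the entry $-n/\sqrt2$ on $*$, and zeros elsewhere. Then $\|P(v(q)-v(q'))\|=\|q-q'\|$.

Let $\mathcal T$ contain all ordered pairs of distinct players except $(1,2)$. Define $X_1$, $X_2$ and $X_3$ by

$$x^1=e+t^2v(q^1),\qquad x^2=e+tv(q^2),\qquad x^3=e+tv(q^3),\qquad q^1,q^2,q^3\in[0,1]^n.$$

The error bounds in Assumption A(b) hold as in the preceding proof. Any further player has $X_i=\{e\}$, $h_i=0$ and zero matrices.

A function that is affine in each of $q^i$ and $q^j$ can be written as a bilinear form in $(x^i,x^j)$. We may thus choose matrices with entries bounded by $\mathrm{poly}(n/t)$ such that

$$A_{12}^\top x^1=-\tau_0\big(e+tv(q^1)\big),$$

$$(x^3)^\top A_{31}x^1=-t^{4/3}(q^3)^\top\big(q^1+\pi(q^1)\big),\qquad(x^2)^\top A_{23}x^3=-t^{5/3}(q^2)^\top q^3.$$

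The zero-sum condition determines $A_{21}$, $A_{13}$ and $A_{32}$. Put

$$h_1:=0,\qquad h_2:=\tfrac12t^{5/3}\|q^2\|^2,\qquad h_3:=\tfrac12t^{4/3}\|q^3\|^2.$$

From now on, $O(\cdot)$ hides polynomials in $n$. Since $e^\top v(q)$ is constant, each $\|x^i\|$ is constant on $X_i$ up to $O(t^2)$. The same is then true of every term $\rho_{ij}\|x^i\|(\|x^j\|^2+\beta_{ij})^{1/2}$, and also of

$$(x^2)^\top A_{21}x^1=\tau_0(e+tv(q^2))^\top(e+tv(q^1)).$$

Apply Lemma 4.2 to $\varphi_{12}$, with $\zeta=-\tau_0v(q^1)$ and $1-\|x^1\|=O(t^2)$. Up to terms independent of the player's own strategy, the costs of the reduced game are

$$\begin{aligned}
g_1&=t\,\sigma_{12}\tau_0\|q^1-q^2\|+O(t^{4/3}),\\
g_3&=\tfrac12t^{4/3}\|q^3-q^1-\pi(q^1)\|^2+O(t^{5/3}),\\
g_2&=\tfrac12t^{5/3}\|q^2-q^3\|^2+O(t^2).
\end{aligned}$$

At a $t^2$-equilibrium, each of $\|q^1-q^2\|$, $\|q^2-q^3\|$ and $\|q^3-[q^1+\pi(q^1)]\|$ is therefore $O(t^{1/6})$. Hence $q^1$ is the required point for a suitable $t=1/\mathrm{poly}(n)$. Lemma 4.1 now applies with $\kappa=\mathrm{poly}(n)$, and produces a zero-sum game in which $M/\varepsilon$ is polynomial in $n$. Membership in PPAD is Proposition 2.3. □

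## 5 Concluding remarks

We have determined the complexity of two-person zero-sum games with Euclidean uncertainty sets for every fixed choice of rational radii. For a fixed larger number of players with common radii, we have determined when an FPTAS exists.

These results limit what any improvement of the SDCP reformulation in [15] can achieve. Unless PPAD $\subseteq$ FP, the problem with both uncertainties has no polynomial-time reduction to a class of complementarity problems solvable in time polynomial in the input length and $\log(1/\varepsilon)$, even when the nominal game is a zero-sum matrix game. On the other hand, for two players the proof of Theorem 3.3 confines the lack of monotonicity to four scalar parameters.

Two questions remain open. For zero-sum games with $N\ge3$ and uncertainty in the matrices only, we do not know whether the FPTAS can be improved to a polynomial-time algorithm. We also do not know whether the exponent $O(\omega^{-2})$ that results from Theorem 3.4 for small $\omega$ is best possible.
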